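\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem*{main}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{exam}[prop]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\widetilde r}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\pfin}[1]{\par\smallskip\noindent Proof in Subsection~\ref{#1}.}

\title{From exterior balls to exterior cones:\\ Monte Carlo and neural network approximations\\ of the Poisson problem in high dimension}
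\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Poisson problem with H\"older data on bounded open subsets of $\R^d$ that satisfy the exterior cone condition of Poincar\'e and Zaremba with half-aperture $\theta$. The paper has two goals.

The first is to show that for fixed $\theta$ there is no curse of dimensionality, although the boundary H\"older exponent can be exponentially small in $d$. The walk on spheres approximates the solution within $\gamma$, uniformly over the points at distance at least $\delta$ from the boundary, with $d^{O(1/\theta^2)}\gamma^{-2}\operatorname{polylog}(1/(\gamma\delta))$ steps in total. It also yields ReLU networks with polynomial overhead. One ingredient is a Hardy inequality with constant $d^{O(1/\theta^2)}$, where the known constants were exponential in $d$.

The second is to show that this dependence on the geometry is the true one. For small $\theta$ and large $d$, every randomized algorithm that accesses the domain through its distance function needs $d^{\Omega(1/\theta^2)}$ evaluations. If the cone condition is relaxed to the exterior corkscrew condition, it needs $e^{\Omega(d)}$ evaluations.
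\end{abstract}

\tableofcontents

\section{Introduction}

Boundary value problems in many variables are out of reach of grid methods. Monte Carlo methods, and the deep neural networks (DNNs) built from them, can sometimes solve such problems at a cost that is polynomial in the dimension $d$. Whether they do depends on the boundary. For the Poisson problem, polynomial bounds were proved on convex domains by Grohs and Herrmann \cite{GH}, and under a uniform exterior ball condition by Beznea, C\^impean, Lupa\c scu-Stamate, Popescu and Zarnescu \cite{BCLPZ}. Both hypotheses exclude every re-entrant corner.

The classical hypothesis of potential theory is an exterior \emph{cone}. In a fixed dimension, passing from balls to cones only lowers the boundary H\"older exponent. In high dimension it destroys the barrier argument. A cone of fixed half-aperture less than $\pi/2$ has an exponentially small solid angle, and a Brownian motion started doubly exponentially close to its vertex will probably miss it (Example~\ref{ex:layer}). One would therefore expect the curse of dimensionality to return. We prove that it does not, and we determine the order of the degree of the polynomial.

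\subsection{Technical summary of the main results}

Throughout, $d\ge2$ and $D$ is a nonempty proper open subset of $\R^d$. We put
\[
r(x):=\dist(x,\R^d\setminus D),\qquad D_\delta:=\{x: r(x)\ge\delta\}.
\]
We write $B(x,t)$ for an open ball, $|\cdot|_\infty$ for the sup-norm and $|\cdot|_\alpha$ for the $\alpha$-H\"older seminorm. The letters $c,C,d_0$ denote positive absolute constants, which may change from line to line.

\begin{defi}
Let $\kappa\in(0,1]$ and $R\in(0,\infty]$. The set $D$ satisfies the \emph{$(\kappa,R)$-cone condition} if for every $y\in\partial D$ there is a unit vector $v$, called an \emph{axis} at $y$, such that
\begin{equation}\label{eq:cone}
B(y+tv,\kappa t)\cap D=\emptyset\qquad\text{for all real } 0<t\le R .
\end{equation}
It satisfies the \emph{$(\kappa,R)$-corkscrew condition} if \eqref{eq:cone} holds with a unit vector $v$ that may depend on both $y$ and $t$.
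\end{defi}

Thus $\kappa=\sin\theta$, where $\theta$ is the half-aperture. The exterior ball condition is exactly the case $\kappa=1$. Domains whose boundary is uniformly locally an $L$-Lipschitz graph have $\kappa=(1+L^2)^{-1/2}$. An intersection of any finite number of sets with the $(\kappa,R)$-cone condition satisfies it as well. No relation is assumed between the axes at different points.

We study the problem
\begin{equation}\label{eq:pde}
\tfrac12\Delta u=-f\ \text{ in }D,\qquad u=g\ \text{ on }\partial D,
\end{equation}
under the following hypothesis.
\begin{itemize}
\item[\textbf{(H)}] $D$ satisfies the $(\kappa,R)$-cone condition with $R\le1$, and $\diam(D)\le1$. The data $f,g:\overline D\to\R$ satisfy $|f|_\infty,|f|_\alpha,|g|_\infty,|g|_\alpha\le1$ for some $\alpha\in(0,1]$.
\end{itemize}
Other diameters and norms reduce to these by scaling. Let $(B_t)$ be a standard Brownian motion, $B_t^x:=x+B_t$ and $\tau^x:=\inf\{t\ge0:B^x_t\notin D\}$. The solution of \eqref{eq:pde} is
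\begin{equation}\label{eq:rep}
u(x)=\E\, g(B^x_{\tau^x})+\E\int_0^{\tau^x}f(B^x_t)\,dt .
\end{equation}

We use the estimator of \cite{BCLPZ} without change. A \emph{$(\beta,\eps)$-distance}, where $\beta\in(0,1]$, is a Lipschitz function $\tr$ on $\overline D$ such that $0\le\tr\le r$, and $\tr\ge\beta r$ on $D_\eps$. The walk on spheres (WoS) is the chain
\[
X_0^x=x,\qquad X^x_{k+1}=X^x_k+\tr(X^x_k)U_{k+1},
\]
where the $U_k$ are independent and uniform on the unit sphere. Let $Y$ be independent of the $U_k$, with law equal to $d$ times the Green measure of $-\frac12\Delta$ on the unit ball with pole at $0$. Set
\begin{equation}\label{eq:est}
\Xi(x):=g(X^x_M)+\frac1d\sum_{k=0}^{M-1}\tr(X_k^x)^2f\big(X^x_k+\tr(X^x_k)Y\big),\qquad
u_M^N:=\frac1N\sum_{i=1}^N\Xi^i,
\end{equation}
where the $\Xi^i$ are independent copies of the random function $\Xi$. The same samples serve for all $x$.

\begin{main}[Part I; see Theorem~\ref{thm:MC} for the parameters]
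Assume {\rm(H)}, and let $\gamma,\eta\in(0,\frac12]$ and $0<\delta\le R$. With $\tr=r$ we have
\[
\PP\Big(\sup_{D_\delta}|u-u_M^N|>\gamma\Big)\le\eta
\quad\text{for some $M,N$ with}\quad
MN\le d^{C/\kappa^2}\,\gamma^{-2}\Big(\frac1{\alpha R}\log\frac1{\gamma\delta\eta}\Big)^{C}.
\]
\end{main}

\begin{main}[Part II; see Theorem~\ref{thm:NN}]
Assume {\rm(H)} with $\kappa$ and $\alpha$ fixed. Suppose that $f$, $g$ and $r$ can be approximated uniformly by ReLU DNNs whose sizes and logarithmic Lipschitz constants are polynomial in $d$ and in the reciprocal of the accuracy. Then $u$ can be approximated within $\gamma$ on $D_\delta$ by an explicit random ReLU DNN of size polynomial in $d$, $1/\gamma$, $1/\delta$ and $1/R$.
\end{main}

\begin{main}[Part III; see Theorem~\ref{thm:lower}]
Consider randomized algorithms that compute $u$ to a fixed accuracy, at one point of $D_\delta$ with $\delta=1/(48\sqrt d)$, from exact values of $r$. Under the $(\kappa,\infty)$-cone condition, with $\kappa$ small and $d$ large, they need $d^{c/\kappa^2}$ values. Under the $(\frac1{48},\infty)$-corkscrew condition they need $e^{cd}$ values.
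\end{main}

\begin{rem}
We record the scope of these statements.
\begin{enumerate}[label=(\roman*)]
\item By Parts I and III, the complexity of the task in Part III is $d^{\Theta(1/\kappa^2)}$ for cones. If $\kappa=\kappa_d$ varies with the dimension, the complexity is polynomial in $d$ if and only if $\inf_d\kappa_d>0$.
\item The excluded layer $D\setminus D_\delta$ enters Part I only through $\log(1/\delta)$. Some layer must be excluded when $r$ is known only approximately; see Example~\ref{ex:layer}.
\item The absolute constants are large and are not optimized. The results concern growth rates, and no numerical experiments are reported.
\end{enumerate}
\end{rem}

\subsection{Further questions}

Our bound for the error caused by stopping at distance $\eps$ from the boundary is a power of $\eps$. Its exponent does not depend on $d$, but it is very small. We do not know whether a bound linear in $\eps$ holds with a polynomial constant. Also, Part III bounds the number of distance evaluations. We do not prove a matching lower bound for the size of networks.

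\subsection{On related work}

\paragraph{Monte Carlo methods and DNNs for the Dirichlet problem}
The WoS is due to Muller \cite{Mu}. It was turned into a network construction in \cite{GH}, with errors measured in $L^2$. The closest work to ours is \cite{BCLPZ}, which treats the sup-norm. From it we take the $(\beta,\eps)$-distances, the deterministic number of steps, the combination of a fine net with Hoeffding's inequality, and the assembly of the network. For a general open set, \cite{BCLPZ} expresses the error through the mean time that Brownian motion spends in $D$ after the walk has come $\eps$-close to the boundary. A rate for this quantity is given there under the exterior ball condition. Kleinberg and Kruse \cite{KK} add drift and killing, on convex domains.

\paragraph{The number of WoS steps}
Motoo \cite{Mo} proved that $O(\log(1/\eps))$ steps suffice on convex domains. Binder and Braverman \cite{BB} obtained sharp rates in $\eps$ under thickness conditions on the complement, which include the cone condition. Their constants depend on $d$, and this dependence is not tracked.

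\paragraph{Hardy inequalities}
Hardy's inequality is known to hold under the cone condition and under much weaker capacity conditions \cite{An,Le,Wa}. Explicit constants for cones follow from Davies' mean distance \cite[Section 5.3]{Da} and from the supersolutions of Das and Pinchover \cite{DP}. The first constant is governed by the solid angle of one cone, and the second by the homogeneity exponent of its complement. Both grow exponentially in $d$ for fixed $\kappa<1$. We know of no earlier subexponential bound for this class of sets.

\paragraph{Entropy methods}
We use F\"ollmer's drift \cite{Fo} and the coupling it provides, as in the work of Lehec \cite{Leh} and Mikulincer \cite{Mi} on transport inequalities. Conditioning on a noisy observation at a bounded cost in information appears in Eldan \cite{El} and in El Alaoui and Montanari \cite{EM}. Averaging entropy over scales is familiar in fractal geometry \cite{HS}.

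\subsection{Contribution of this paper}

\paragraph{An information budget for the axes}
A single cone is invisible to Brownian motion, so one has to show that the cones at many boundary points cannot hide together. Take a well spread random point $X$ near $\partial D$, with axis $V$. The point $X+tV$ lies deep in the complement. If the complement is invisible at scale $t$, then $V$ must carry information about the position of $X$ at that scale. Since the cone is straight, the \emph{same} vector $V$ must do so at every scale. A unit vector observed through Gaussian noise carries a limited amount of information, and this leaves room for only $O(\kappa^{-2}\log d)$ dyadic scales. Proposition~\ref{prop:key} makes this precise and replaces the barrier.

\paragraph{A Hardy inequality with a polynomial constant}
Applied to the square of a test function, the budget gives Hardy's inequality with constant $d^{C/\kappa^2}$ (Theorem~\ref{thm:hardy}). This result does not involve any algorithm, and the order of its exponent is optimal. It bounds the number of WoS steps.

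\paragraph{A dimension-free exponent for the bias}
Applied to the stopped walk, the budget shows that Brownian motion rarely arrives at the points where the complement is invisible. This gives a power rate for the bias (Theorem~\ref{thm:shell}).

\paragraph{Matching obstructions}
We construct obstacles that are very dense and yet almost never hit. Under the cone condition, each group of scales uses its own block of coordinates, and about $\kappa^{-2}$ blocks can be afforded. Under the corkscrew condition one block serves all scales, which gives the exponential bound.

\subsection{Plan of the paper}
Section~\ref{s:main} states the analytic and probabilistic results, and Section~\ref{s:NN} states their consequence for networks. The proofs are collected in Section~\ref{s:proofs}.

\section{Statement of the main results}\label{s:main}

\subsection{Entropy across scales near the boundary}\label{ss:entropy}

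For a random vector $Z$ with density $\rho$, let $h(Z)=-\int\rho\log\rho$ be its entropy and $\Fi(Z)=\int|\nabla\rho|^2/\rho$ its Fisher information. We write $h(Z\mid W)$ and $\Fi(Z\mid W)$ for their averages over the conditional laws given $W$, and $I(Z;W)$ for the mutual information. In expressions such as $Z+B_s$, the Brownian motion is independent of everything else. The density of $B_s$ is denoted by $\mathsf p_s$. We use four standard facts; see \cite{CT,DCT}.
\begin{enumerate}[label=(E\arabic*)]
\item (De Bruijn's identity.) If $Z$ is bounded and $0<s_0<s_1$, then
\[
h(Z+B_{s_1})-h(Z+B_{s_0})=\frac12\int_{s_0}^{s_1}\Fi(Z+B_s)\,ds .
\]
The value $s_0=0$ is allowed when $Z$ has a bounded density.
\item Fisher information is convex and translation invariant. Thus $\Fi(Z+F(W))\le\Fi(Z\mid W)$ for measurable $F$, and in particular $\Fi(Z+B_s)\le\Fi(Z)$.
\item (Gibbs' inequality.) If $\psi$ is positive and integrable, then $h(Z)\le-\E\log\psi(Z)+\log\int\psi$.
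\item (Capacity of the Gaussian channel.) If $|V|=1$ and $G$ is an independent standard Gaussian vector, then $I(V;V+G/\sqrt n)\le\frac d2\log(1+n/d)$ for all real $n>0$.
\end{enumerate}

The first lemma is a form of the coupling in \cite{Leh,Mi}.

\begin{lem}\label{lem:transport}
Let $Z$ be a bounded random vector, $F$ a $1$-Lipschitz function and $0<s_0<s_1$. Then
\[
\big|\E F(Z+B_{s_0})-\E F(Z+B_{2s_1-s_0})\big|^2\le2\int_{s_0}^{s_1}s\,\Fi(Z+B_s)\,ds .
\]
\pfin{pf:entropy}
\end{lem}

We measure how visible the complement is from a point $x$ by
\[
q_s(x):=\PP(x+B_s\notin D),
\]
and we fix the constant $L_\kappa:=e^{512/\kappa^2}$. Note that $L_\kappa\le d^{C/\kappa^2}$.

\begin{prop}\label{prop:key}
Let $D$ satisfy the $(\kappa,R)$-cone condition, and let $0<\eps<\ell\le\kappa R/16$ be real numbers. Let $X$ be a bounded random vector in $\overline D$ with $r(X)\le\eps$. Set
\[
\Lambda:=h(X+B_{\ell^2})-h(X+B_{\eps^2}),\qquad Q:=\int_{\eps^2}^{\ell^2}\E\, q_s(X)\,\frac{ds}s .
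\]
Then
\begin{equation}\label{eq:key}
\log\frac\ell\eps\le\frac{133}{\kappa^2}\log d+\frac{\Lambda}{16}+4L_\kappa Q .
\end{equation}
\pfin{pf:entropy}
\end{prop}

If $X$ is spread over a set of codimension $k$, then $\Lambda$ is about $k\log(\ell/\eps)$. In both applications below, $k$ is effectively at most $2$, so the entropy term can be absorbed in the left side.

\subsection{Hardy's inequality and the number of WoS steps}\label{ss:hardy}

\begin{thm}\label{thm:hardy}
Let $D$, bounded or not, satisfy the $(\kappa,R)$-cone condition. Then every Lipschitz function $\varphi$ with compact support in $D$ satisfies
\[
\int_D\frac{\varphi^2}{r^2}\,dx\le d^{C/\kappa^2}\int_D\Big(|\nabla\varphi|^2+\frac{\varphi^2}{R^2}\Big)dx .
\]
\pfin{pf:hardy}
\end{thm}

Let $N^x_\eps:=\inf\{k\ge0:r(X_k^x)<\eps\}$.

\begin{prop}\label{prop:steps}
Let $D$ be as in {\rm(H)}, let $0<\eps\le\frac12$, and let $\tr$ be a $(\beta,\eps)$-distance. Then, for all $x\in\overline D$ and all $M\geq 1$,
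\[
\PP(N^x_\eps>M)\le2\exp\Big(-\frac{\beta^2R^2M}{d^{C/\kappa^2}\log(1/\eps)}\Big).
\]
\pfin{pf:hardy}
\end{prop}

\subsection{The \texorpdfstring{$\eps$}{epsilon}-shell error without barriers}\label{ss:shell}

The next lemma holds for every open set, and its constant does not depend on $d$.

\begin{lem}\label{lem:survival}
For $y\in\R^d$ and $0<\eps<\ell$,
\[
\PP(\tau^y>\ell^2)\le\exp\Big(-\frac12\int_{\eps^2}^{\ell^2}q_s(y)\,\frac{ds}s\Big).
\]
\pfin{pf:shell}
\end{lem}

\begin{thm}\label{thm:shell}
Let $D$ be as in {\rm(H)}, let $0<\delta\le R$ and $p\in(0,\frac12]$, and suppose that
\begin{equation}\label{eq:eps}
0<\eps\le\delta^2\,d^{-160/\kappa^2}\,p^{10L_\kappa}.
\end{equation}
If $x\in D_\delta$ and $\sigma\le\tau^x$ is a stopping time with $r(B^x_\sigma)\le\eps$ almost surely, then
\[
\E(\tau^x-\sigma)\le 5p/d .
\]
\pfin{pf:shell}
\end{thm}

In the notation of \cite{BCLPZ}, this bounds $v(D_\delta,\eps)$ by a power of $\eps$ whose exponent depends only on $\kappa$.

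\subsection{Monte Carlo tail estimates}\label{ss:MC}

\begin{thm}\label{thm:MC}
Assume {\rm(H)}, and let $\gamma,\eta\in(0,\frac12]$ and $0<\delta\le R$. Set
\begin{equation}\label{eq:par}
p:=\tfrac16(\gamma/4)^{2/\alpha},\qquad\eps:=\delta^2d^{-160/\kappa^2}p^{10L_\kappa}.
\end{equation}
Let $\tr$ be a $(\beta,\eps)$-distance, and put $\Gamma:=2+|\tr|_1$. If
\begin{equation}\label{eq:MN}
M\ge\frac{d^{C/\kappa^2}}{(\alpha\beta R)^2}\log\frac1\gamma\,\log\frac1{\gamma\delta},\qquad
N\ge\frac{CM^2}{\gamma^2}\Big(dM\log\Gamma+\log\frac1\eta\Big),
\end{equation}
then $\PP\big(\sup_{D_\delta}|u-u_M^N|>\gamma\big)\le\eta$.
\pfin{pf:MC}
\end{thm}

\begin{exam}[The boundary layer]\label{ex:layer}
Let $d\ge3$, $K=\bigcup_{t\ge0}\overline B(te_1,t/4)$ and $D=B(0,\frac12)\setminus K$. This set satisfies the $(\frac14,\infty)$-cone condition. Take $f=0$ and $g(x)=|x|$. The set $K\cap B(0,\frac12)$ is covered by the balls $\overline B(\frac32 2^{-k}e_1,2^{-k})$, $k\ge1$. For $0<s<\frac12$, a Brownian motion started at $-se_1$ therefore hits it with probability at most
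\[
\sum_{k\ge1}\big(\tfrac32+2^ks\big)^{2-d}\le\big(\tfrac23\big)^{d-2}\big(\log_2(1/s)+3\big).
\]
For $s=2^{-(1.4)^d}$ it follows that $u(-se_1)\to\frac12$ as $d\to\infty$. Now translate $K$ by $-se_1$. This changes $r$ by at most $s$. The new solution tends to $s$ at the new vertex $-se_1$, so at nearby points the two solutions differ by almost $\frac12$. Thus even doubly exponentially accurate knowledge of $r$ does not determine $u$ uniformly on all of $D$.
\end{exam}

\subsection{Lower bounds}\label{ss:lower}

Let $\delta=1/(48\sqrt d)$, $f=0$ and $g(x)=|x|^2$. Consider a class of open sets $D$ with $B(0,\delta)\subset D\subset B(0,\frac12)$. An \emph{algorithm with $n$ queries} evaluates $r$ exactly at $n$ points of $\R^d$, chosen adaptively and possibly at random, and returns a number. It has no other access to $D$, and its computing power is unlimited. It \emph{solves the class} if, for every $D$ in the class, its output is within $1/25$ of $u(0)$ with probability at least $2/3$.

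\begin{thm}\label{thm:lower}
Let $d\ge d_0$.
\begin{enumerate}[label=(\roman*)]
\item If $d^{-1/10}\le\kappa\le1/144$, then solving the class of sets with the $(\kappa,\infty)$-cone condition requires at least $d^{c/\kappa^2}$ queries.
\item Solving the class of sets with the $(\frac1{48},\infty)$-corkscrew condition requires at least $e^{cd}$ queries.
\end{enumerate}
Moreover, each class contains a set for which the best constant $\mathcal H$ in $\int\varphi^2/r^2\le\mathcal H\int|\nabla\varphi|^2$ is at least $d^{c/\kappa^2}$ in case {\rm(i)}, and at least $e^{cd}$ in case {\rm(ii)}.
\pfin{pf:lower}
\end{thm}

\section{DNN version of the main results}\label{s:NN}

A ReLU DNN is a composition of affine maps that alternate with the coordinatewise positive part. Its size is the number of nonzero coefficients of the affine maps. We need one fact from \cite[Proposition 3]{Ya}; see also \cite{EPGB}. For every $\epsilon\in(0,\frac12)$ there is a ReLU DNN $\Pi$ of size at most $C\log(1/\epsilon)$ such that $|\Pi(a,b)-ab|\le\epsilon$ on $[-2,2]^2$.

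\begin{thm}\label{thm:NN}
Assume {\rm(H)}, and let $\gamma,\eta,\delta,\eps$ be as in Theorem~\ref{thm:MC}. Let $\phi_f,\phi_g,\phi_r$ be ReLU DNNs such that, on $\overline D$,
\[
|\phi_f-f|\le\gamma,\qquad|\phi_g-g|\le\gamma,\qquad|\phi_r-r|\le\eps/3 .
\]
Let $M,N$ satisfy \eqref{eq:MN} with $\beta=\frac13$ and $\Gamma=2+|\phi_r|_1$. Then there is an explicit random ReLU DNN $\mathbb U$ such that
\[
\PP\Big(\sup_{D_\delta}|u-\mathbb U|>4\gamma\Big)\le2\eta,\qquad\size(\mathbb U)\le C\,dMN\,\mathsf S,
\]
where $\mathsf S:=\size(\phi_r)+\size(\phi_f)+\size(\phi_g)+\log(M/\gamma)$. With the least admissible $M$ and $N$,
\[
\size(\mathbb U)\le d^{C/\kappa^2}\gamma^{-2}\Big(\frac1{\alpha R}\log\frac1{\gamma\delta\eta}\Big)^C\log(2+|\phi_r|_1)\,\mathsf S .
\]
\pfin{pf:NN}
\end{thm}

For fixed $\kappa$ and $\alpha$, the number $1/\eps$ in \eqref{eq:par} is polynomial in $d$, $1/\gamma$ and $1/\delta$. This gives Part II.

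\section{Proofs}\label{s:proofs}

\subsection{Proofs for Subsection~\ref{ss:entropy}}\label{pf:entropy}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Let $\rho_s$ be the density of $Z_s:=Z+B_s$, and let $b_s:=\nabla\log\rho_s(Z_s)$. The time reversal theorem \cite{Fo,HP} states that
\[
W_t:=Z_{s_1-t}-Z_{s_1}-\int_{s_1-t}^{s_1}b_s\,ds,\qquad0\le t\le s_1-s_0,
\]
is a Brownian motion independent of $Z_{s_1}$. Hence $Z_{s_1}+W_{s_1-s_0}$ has the law of $Z+B_{2s_1-s_0}$, and it differs from $Z_{s_0}$ by $\int_{s_0}^{s_1}b_s\,ds$.

For $s<s'$, the identity $\nabla\rho_{s'}=(\nabla\rho_s)*\mathsf p_{s'-s}$ says that $\E[b_s\mid Z_{s'}]=b_{s'}$. So $\E\langle b_s,b_{s'}\rangle=\Fi(Z_{s'})$, and
\[
\E\Big|\int_{s_0}^{s_1}b_s\,ds\Big|^2=2\int_{s_0}^{s_1}(s-s_0)\,\Fi(Z_s)\,ds .
\]
The lemma follows because $F$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Consider the pairs $(x,v)$ such that $x\in\overline D$ and $v$ is an axis at some boundary point nearest to $x$. They form a closed set with nonempty compact sections, so there is a Borel selection $x\mapsto v(x)$. Put $V:=v(X)$. By \eqref{eq:cone},
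\begin{equation}\label{eq:deep}
\dist(X+tV,D)\ge\kappa t-\eps\qquad(0<t\le R).
\end{equation}
Set
\[
m:=1024/\kappa^2,\qquad t_0:=6\eps\sqrt{dm},\qquad t_1:=\ell\sqrt m/2 .
\]
Then $L_\kappa=e^{m/2}$ and $t_1\le R$. Moreover,
\begin{equation}\label{eq:ratio}
\log(\ell/\eps)=\log(t_1/t_0)+\log(12\sqrt d)\le\log(t_1/t_0)+5\log d .
\end{equation}
Since $\Lambda,Q\ge0$, we may assume that $t_0<t_1$.

\smallskip\noindent\textbf{Step I} (One scale).
Fix $t\in[t_0,t_1]$ and put
\[
F:=\min\{\dist(\cdot,D),\kappa t\},\qquad s_0:=2\eps^2,\qquad s_1:=2t^2/m,\qquad s(t):=2s_1-s_0 .
\]
Then $s_0<s_1\le s(t)\le\ell^2$. By \eqref{eq:deep} and $\kappa t\ge6\eps\sqrt d$,
\[
\E F(X+tV+B_{s_0})\ge\kappa t-\eps-\eps\sqrt{2d}\ge\kappa t/2 .
\]
For a unit vector $v$, the density of $tv+B_s$ with respect to the law of $B_s$ has second moment $e^{t^2/s}$. The Cauchy--Schwarz inequality gives $\PP(x+tv+B_s\notin D)\le e^{t^2/(2s)}q_s(x)^{1/2}$. Since $F$ vanishes on $D$ and $s(t)\ge2t^2/m$, we obtain
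\[
\E F(X+tV+B_{s(t)})\le\kappa t\,e^{m/4}\big(\E\, q_{s(t)}(X)\big)^{1/2}.
\]
Apply Lemma~\ref{lem:transport} to $Z=X+tV$, use $(a+b)^2\le2a^2+2b^2$, and replace $s$ by $2s$ in the integral. The result is
\begin{equation}\label{eq:onescale}
\frac{\kappa^2}4\le2\kappa^2L_\kappa\,\E\, q_{s(t)}(X)+16\,T(t),\qquad
T(t):=\int_{\eps^2}^{t^2/m}\frac s{t^2}\,\Fi(X+tV+B_{2s})\,ds .
\end{equation}

\smallskip\noindent\textbf{Step II} (The information budget).
Let $G$ be a standard Gaussian vector independent of $X$ and $B$. For real $n>0$ put $V_n:=V+G/\sqrt n$. When $n=t^2/s$, the vector $X+tV+B_{2s}$ has the law of $X+B_s+tV_n$. By (E2),
\begin{equation}\label{eq:cond}
\Fi(X+tV+B_{2s})\le\Fi(X+B_s\mid V_n),\qquad n=t^2/s .
\end{equation}
The family $(V_n)$ does not depend on $t$. This is the only place where we use that the cones are straight.

For fixed $n$, apply (E1) conditionally on $V_n$:
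\begin{align*}
\frac12\int_{\eps^2}^{\ell^2}\Fi(X+B_s\mid V_n)\,ds
&=h(X+B_{\ell^2}\mid V_n)-h(X+B_{\eps^2}\mid V_n)\\
&=\Lambda+I(X+B_{\eps^2};V_n)-I(X+B_{\ell^2};V_n)\\
&\le\Lambda+\frac d2\log\Big(1+\frac nd\Big).
\end{align*}
The last line uses (E4) and the data processing inequality, since $X+B_{\eps^2}$ and $V_n$ are independent given $V$.

Now integrate $T(t)$ against $dt/t$. For fixed $s$, substitute $n=t^2/s$, so that $n\ge m$ and $dt/t=dn/(2n)$. By \eqref{eq:cond} and Tonelli's theorem,
\begin{equation}\label{eq:budget}
\int_{t_0}^{t_1}T(t)\,\frac{dt}t\le\int_m^\infty\Big[\Lambda+\frac d2\log\Big(1+\frac nd\Big)\Big]\frac{dn}{n^2}\le\frac\Lambda m+2\log d .
\end{equation}
For the last inequality we used
\[
\int_1^\infty\frac d2\log\Big(1+\frac nd\Big)\frac{dn}{n^2}=\frac d2\log\Big(1+\frac1d\Big)+\frac12\log(1+d)\le2\log d .
\]

\smallskip\noindent\textbf{Step III} (Summing the scales).
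The map $t\mapsto s(t)=4t^2/m-2\eps^2$ is increasing, takes values in $[\eps^2,\ell^2]$, and satisfies $dt/t\le ds/(2s)$. Integrating \eqref{eq:onescale} and using \eqref{eq:budget}, we get
\[
\frac{\kappa^2}4\log\frac{t_1}{t_0}\le\kappa^2L_\kappa Q+\frac{16\Lambda}m+32\log d .
\]
Multiplying by $4/\kappa^2$ and using \eqref{eq:ratio} gives \eqref{eq:key}.
\end{proof}

\subsection{Proofs for Subsection~\ref{ss:hardy}}\label{pf:hardy}

\begin{proof}[Proof of Theorem~\ref{thm:hardy}]
Write $\mathcal E=\mathcal E(\varphi):=\int(|\nabla\varphi|^2+R^{-2}\varphi^2)$ and $H:=8L_\kappa d^{320/\kappa^2}$.

\smallskip\noindent\textbf{Step I} (A weak inequality).
We claim that
\begin{equation}\label{eq:weak}
\int_{\{r\le\eps\}}\varphi^2\le H\eps^2\mathcal E(\varphi)\qquad\text{for all }\eps>0 .
\end{equation}
Normalize $\varphi$ so that $\mu:=\varphi^2dx$ is a probability measure. The number $A:=\sup_{\eps>0}\eps^{-2}\mu(r\le\eps)$ is finite, because $\varphi$ has compact support in $D$. Suppose that $A>H\mathcal E$. Choose $\eps$ with $a:=\mu(r\le\eps)\ge A\eps^2/2$, and put $\ell:=\eps d^{160/\kappa^2}$. Then
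\begin{equation}\label{eq:small}
\ell^2\mathcal E/a\le1/(4L_\kappa).
\end{equation}
Since $a\le1$ and $\mathcal E\ge R^{-2}$, this implies $\ell\le\kappa R/16$. We apply Proposition~\ref{prop:key} to a vector $X$ whose law is $\mu$ conditioned on $\{r\le\eps\}$.

We first bound $Q$. Since $\varphi$ vanishes outside $D$, Plancherel's theorem gives
\[
a\,\E\, q_s(X)\le\int\E\big(\varphi(x)-\varphi(x+B_s)\big)^2dx\le s\int|\nabla\varphi|^2 .
\]
Hence $4L_\kappa Q\le1$ by \eqref{eq:small}.

To bound $\Lambda$, put
\[
Z:=X+B_{\ell^2},\quad\psi:=\varphi^2*\mathsf p_{\ell^2},\quad w:=\Big(1+\frac r{\ell\sqrt d}\Big)^{-3},\quad\xi(x,z):=\log\frac{\varphi^2(x)}{\psi(z)} .
\]
We have $h(X+B_{\eps^2})\ge h(X)=\log a-\E\log\varphi^2(X)$. Applying (E3) to $Z$ and the function $\psi w$ gives
\begin{equation}\label{eq:three}
\Lambda\le\E\,\xi(X,Z)-\E\log w(Z)+\log\Big(\frac1a\int\psi w\Big).
\end{equation}
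We estimate the three terms in turn.

Let $\E_0$ be the expectation under which $X$ has law $\mu$, without conditioning. By (E1) and (E2), $\E_0\xi\le2\ell^2\int|\nabla\varphi|^2$. Also $\E_0e^{-\xi}\le\int\E\,\psi(x+B_{\ell^2})\,dx=1$. The function $\xi-1+e^{-\xi}$ is nonnegative and exceeds $\xi-1$. Therefore
\[
\E\,\xi\le1+\frac1a\E_0(\xi-1+e^{-\xi})\le1+\frac{2\ell^2\mathcal E}a\le2 .
\]
Next, $\E\, r(Z)\le\eps+\ell\sqrt d$, so Jensen's inequality gives $-\E\log w(Z)\le3\log3$.

Finally, $w(x+z)\le w(x)\big(1+|z|/(\ell\sqrt d)\big)^3$ and $\E(1+|B_1|/\sqrt d)^3\le(1+2^{1/4})^3\le11$. Hence
\[
\int\psi w\le11\int w\,d\mu=11\int_0^\infty\frac{3\,\mu(r\le s\ell\sqrt d)}{(1+s)^4}\,ds\le11Ad\ell^2\le\frac{22\,a\,d\,\ell^2}{\eps^2}.
\]
Inserting these bounds in \eqref{eq:three} gives $\Lambda\le2\log(\ell/\eps)+\log d+9$. Now \eqref{eq:key} yields
\[
\frac{140}{\kappa^2}\log d=\frac78\log\frac\ell\eps\le\frac{133}{\kappa^2}\log d+\frac{\log d+25}{16},
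\]
which is false for $d\ge2$. This proves \eqref{eq:weak}.

\smallskip\noindent\textbf{Step II} (From weak to strong).
We use a small power of the distance as a weight, following Wannebo \cite{Wa}. Let $\nu:=1/(16H)$ and $\chi_\eps:=\min\{r/\eps,\eps/r\}^\nu$, so that $|\nabla\chi_\eps|\le\nu\chi_\eps/r$. Applied to $\varphi\chi_\eps$, inequality \eqref{eq:weak} gives
\[
\frac1{\eps^2}\int_{\{r\le\eps\}}\varphi^2\Big(\frac r\eps\Big)^{2\nu}\le2H\int\chi_\eps^2\Big(|\nabla\varphi|^2+\frac{\varphi^2}{R^2}+\nu^2\frac{\varphi^2}{r^2}\Big).
\]
Integrate against $d\eps/\eps$ over $(0,\infty)$. Since $\int_0^\infty\chi_\eps^2\,d\eps/\eps=1/\nu$, we obtain
\[
\frac1{2+2\nu}\int\frac{\varphi^2}{r^2}\le32H^2\mathcal E+\frac18\int\frac{\varphi^2}{r^2}.
\]
Thus $\int\varphi^2/r^2\le256H^2\mathcal E$, and $256H^2\le d^{C/\kappa^2}$.
\end{proof}

From now on we realize the WoS along the Brownian path. That is, $X^x_k=B^x_{\tau_k}$, where
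\[
\tau_0=0,\qquad\tau_{k+1}=\inf\{t\ge\tau_k:|B_t-B_{\tau_k}|\ge\tr(B^x_{\tau_k})\}\le\tau^x .
\]
Since $|B_t|^2-td$ is a martingale, $\E[\tau_{k+1}-\tau_k\mid\mathcal F_{\tau_k}]=\tr(X_k^x)^2/d$. For the same reason, $\E\tau^y\le1/d$ for all $y$ when $\diam(D)\le1$.

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
As $\diam(D)\le1$, Poincar\'e's inequality gives $\int\varphi^2\le\int|\nabla\varphi|^2$. By Theorem~\ref{thm:hardy}, we have $\int\varphi^2/r^2\le\mathcal H\int|\nabla\varphi|^2$ with $\mathcal H:=2d^{C/\kappa^2}R^{-2}$. Put
\[
\lambda:=\frac1{4\mathcal H},\qquad W:=\max\{r,\eps\}^{-2}\in[1,\eps^{-2}],\qquad A_t:=\int_0^tW(B^x_s)\,ds .
\]
Then
\[
\frac12\int|\nabla\varphi|^2-\lambda\int W\varphi^2\ge\lambda\int W\varphi^2\ge\lambda\int\varphi^2 .
\]
The left side is the quadratic form of the Feynman--Kac semigroup $S_t\phi(x)=\E[e^{\lambda A_t}\phi(B^x_t);t<\tau^x]$ on $L^2(D)$; see \cite[Chapter 3]{CZ}. So $\|S_t\|_{2\to2}\le e^{-\lambda t}$. The kernel of $S_{\eps^2}$ is at most $e^\lambda\mathsf p_{\eps^2}$, and $D$ has volume at most $1$. Hence, for $t\ge\eps^2$,
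\[
S_t1(x)\le e^\lambda\|\mathsf p_{\eps^2}\|_2\,\|S_{t-\eps^2}1\|_2\le e^\lambda\eps^{-d/2}e^{-\lambda(t-\eps^2)} .
\]
It follows that
\[
\E\, e^{\lambda A_{\tau^x}}\le e^\lambda+\lambda\eps^{-2}\int_{\eps^2}^\infty S_t1(x)\,dt\le e^\lambda\big(1+\eps^{-2-d/2}\big).
\]
By Jensen's inequality, $\E A_{\tau^x}\le9\mathcal Hd\log(1/\eps)$.

If $k<N^x_\eps$, then $W\ge1/(4r(X^x_k)^2)$ along the path during $[\tau_k,\tau_{k+1}]$. The conditional mean length of this interval is at least $\beta^2r(X_k^x)^2/d$. Summing over $k$ gives
\[
\E N^x_\eps\le\frac{4d}{\beta^2}\,\E A_{\tau^x}\le n:=\frac{36\mathcal Hd^2}{\beta^2}\log\frac1\eps .
\]
Thus $\PP(N_\eps^x>\lceil2n\rceil)\le\frac12$ for every starting point. By the Markov property, $\PP(N^x_\eps>M)\le2\cdot2^{-M/\lceil2n\rceil}$, which is the assertion.
\end{proof}

\subsection{Proofs for Subsection~\ref{ss:shell}}\label{pf:shell}

\begin{proof}[Proof of Lemma~\ref{lem:survival}]
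This is the spectral argument used for walks on expanders \cite{AKS}. The process $e^{-t/2}B_{e^t}$ is a stationary Ornstein--Uhlenbeck process. Its semigroup $T_t$ is self-adjoint on the Gaussian $L^2$ space and has spectral gap $\frac12$.

Let $t_1,\dots,t_n$ be the right endpoints of a partition of $[\log\eps^2,\log\ell^2]$ into intervals of length $\Delta$. Let $P_i$ be multiplication by the indicator of $\{z:y+e^{t_i/2}z\in D\}$, and put $q^{(i)}:=q_{e^{t_i}}(y)$. If $\|\phi\|=1$, then
\[
\|T_{\Delta/2}P_i\phi\|^2\le e^{-\Delta/2}+(1-e^{-\Delta/2})\langle P_i\phi,1\rangle^2\le1-(1-e^{-\Delta/2})q^{(i)} .
\]
Since $\|T_{\Delta/2}P_iT_{\Delta/2}\|=\|T_{\Delta/2}P_i\|^2$, we get
\[
\PP(\tau^y>\ell^2)\le\Big\langle1,\prod_{i=1}^n(T_{\Delta/2}P_iT_{\Delta/2})1\Big\rangle\le\exp\Big(-(1-e^{-\Delta/2})\sum_{i=1}^nq^{(i)}\Big).
\]
The function $s\mapsto q_s(y)$ is continuous on $(0,\infty)$, so the lemma follows on letting $\Delta\to0$.
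\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shell}]
Put
\[
t_*:=\frac{p\delta^2}{4d},\qquad\ell:=\frac{\kappa\delta\sqrt p}{16d},\qquad
E:=\Big\{y:\int_{\eps^2}^{\ell^2}q_s(y)\frac{ds}s\le2\log\frac1p\Big\}.
\]
Then $\eps<\ell\le\kappa R/16$, $\eps\le\delta/2$, $\ell^2\le p/d$ and $d\ell^2\le2t_*$. For $y\notin E$, Lemma~\ref{lem:survival} gives
\[
\E\tau^y\le\ell^2+\PP(\tau^y>\ell^2)/d\le2p/d .
\]
For $y\in E$ we have $\E\tau^y\le1/d$. By the strong Markov property, it suffices to prove that $\PP(B^x_\sigma\in E)\le3p$.

Markov's inequality gives $\PP(\sigma>1/p)\le p$. Doob's inequality gives
\[
\PP(\sigma<t_*)\le\PP\Big(\sup_{t\le t_*}|B_t|\ge\delta/2\Big)\le4dt_*/\delta^2=p .
\]
It remains to show that the event $\mathcal A:=\{B^x_\sigma\in E,\ t_*\le\sigma\le1/p\}$ has probability at most $p$. Suppose not, and let $X$ have the law of $B^x_\sigma$ given $\mathcal A$. We apply Proposition~\ref{prop:key} to $X$. By the definition of $E$, we have $Q\le2\log(1/p)$.

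To bound $\Lambda$, we compare with the occupation density of free Brownian motion,
\[
\psi(y):=\int_{t_*}^{2/p}\mathsf p_t(y-x)\,dt,\qquad\int\psi\le2/p .
\]
We have $\mathsf p_{\eps^2}\le2\mathsf p_s$ for $\eps^2\le s\le(1+1/d)\eps^2$. Since $\mathcal A\in\mathcal F_\sigma$, the strong Markov property gives, for every Borel set $F$,
\[
\PP(X+B_{\eps^2}\in F)\le\frac{2d}{\eps^2}\int_{\eps^2}^{(1+1/d)\eps^2}\PP(B^x_{\sigma+s}\in F\mid\mathcal A)\,ds\le\frac{2d}{p\eps^2}\int_F\psi .
\]
Therefore
\[
h(X+B_{\eps^2})\ge-\E\log\psi(X+B_{\eps^2})-\log\frac{2d}{p\eps^2}.
\]
The function $\log\psi(y)+|y|^2/(2t_*)$ is convex, being the logarithm of an integral of log-convex functions. By (E3) and Jensen's inequality,
\[
h(X+B_{\ell^2})\le-\E\log\psi(X+B_{\ell^2})+\log\frac2p\le-\E\log\psi(X+B_{\eps^2})+\frac{d\ell^2}{2t_*}+\log\frac2p .
\]
Thus $\Lambda\le1+\log\big(4d/(p\eps)^2\big)$. Insert the bounds for $Q$ and $\Lambda$ in \eqref{eq:key}, and use $1+\log(4d)\le16\log d$ and $\log(16d/\kappa)\le6\kappa^{-2}\log d$. This gives
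\[
\frac78\log\frac1\eps\le\log\frac1\delta+\frac{140}{\kappa^2}\log d+(8L_\kappa+1)\log\frac1p,
\]
which contradicts \eqref{eq:eps}.
\end{proof}

\subsection{Proofs for Subsection~\ref{ss:MC}}\label{pf:MC}

\begin{proof}[Proof of Theorem~\ref{thm:MC}]
\textbf{Step I} (The bias).
Let $x\in D_\delta$. By the strong Markov property and scaling,
\[
u_M(x):=\E\,\Xi(x)=\E\, g(B^x_{\tau_M})+\E\int_0^{\tau_M}f(B^x_t)\,dt .
\]
From \eqref{eq:par} we have $\log(2/p)\le C\alpha^{-1}\log(1/\gamma)$ and $\log(1/\eps)\le d^{C/\kappa^2}\alpha^{-1}\log(1/(\gamma\delta))$. So Proposition~\ref{prop:steps} and \eqref{eq:MN} give $\PP(N^x_\eps>M)\le p$. Theorem~\ref{thm:shell}, with $\sigma=\tau_{N^x_\eps}$, then yields
\[
\E(\tau^x-\tau_M)\le\E(\tau^x-\sigma)+\PP(N^x_\eps>M)/d\le6p/d .
\]
Hence $\E|B_{\tau^x}-B_{\tau_M}|^2\le6p$. Comparing with \eqref{eq:rep}, we find
\[
|u(x)-u_M(x)|\le(6p)^{\alpha/2}+6p/d\le\gamma/2 .
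\]

\smallskip\noindent\textbf{Step II} (The fluctuations).
We follow the net argument of \cite{BCLPZ}. For $|z|\le1$, the map $x\mapsto x+\tr(x)z$ is $\Gamma$-Lipschitz. So $|X_k^x-X_k^y|\le\Gamma^k|x-y|$, and \eqref{eq:est} gives
\[
|\Xi(x)-\Xi(y)|\le4M\big(\Gamma^M|x-y|\big)^\alpha\qquad\text{whenever }\Gamma^M|x-y|\le1 .
\]
Let $\zeta:=\Gamma^{-M}(\gamma/(32M))^{1/\alpha}$, and take a $\zeta$-net of $D_\delta$ with at most $(3/\zeta)^d$ points. Between a point and a nearest point of the net, $u_M^N-u_M$ changes by at most $\gamma/4$. Since $|\Xi|\le2M$, Hoeffding's inequality and a union bound give
\[
\PP\Big(\sup_{D_\delta}|u_M^N-u_M|>\frac\gamma2\Big)\le2\Big(\frac3\zeta\Big)^d\exp\Big(-\frac{N\gamma^2}{128M^2}\Big).
\]
Because $M\ge\alpha^{-2}\log(1/\gamma)$, we have $\log(3/\zeta)\le CM\log\Gamma$. By \eqref{eq:MN}, the right side is at most $\eta$.
\end{proof}

\subsection{Proofs for Subsection~\ref{ss:lower}}\label{pf:lower}

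\begin{proof}[Proof of Theorem~\ref{thm:lower}]
One construction serves both cases, with the following parameters.
\[
\begin{array}{c|cccc}
 & J & m & \lambda & \kappa'\\\hline
\text{(i)} & \lfloor(48\kappa)^{-2}\rfloor & \lfloor(d-1)/J\rfloor & d^{-1/4}/8 & 1/(48\sqrt J)\\
\text{(ii)} & \lfloor d/10^4\rfloor & d-1 & 1/16 & 1/48
\end{array}
\]
Let $I_1,\dots,I_J$ be subsets of $\{2,\dots,d\}$ with $m$ elements each. They are pairwise disjoint in case (i) and all equal in case (ii). Put
\[
\ell_j:=2(8\lambda)^{j-1},\qquad\omega:=\lambda\ell_J=\tfrac14(8\lambda)^J,\qquad\zeta:=2Je^{-m\lambda^2/8}.
\]
In case (i) we have $\kappa'\ge\kappa$, $9\le J\le d^{1/5}$, $\omega^{-4}=256d^J$ and $m\lambda^2/8\ge d^{3/10}/1024$. In case (ii) we have $\omega^{-4}=256\cdot16^J$ and $m\lambda^2/8=(d-1)/2048$. In both cases, as $d\to\infty$ and uniformly in $\kappa$,
\begin{equation}\label{eq:limits}
d^3\omega^{-4}\zeta\to0,\qquad\omega/(\kappa'\delta)\to0 .
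\end{equation}

\smallskip\noindent\textbf{Step I} (Obstacles at $J$ scales).
Let $\chi$ be the odd $4$-periodic function with $\chi(s)=s$ on $[-1,1]$ and $\chi(s)=2-s$ on $[1,3]$. Define the $1$-Lipschitz functions
\[
G_j(x):=\frac{\ell_j}m\sum_{i\in I_j}\chi\Big(\frac{\sqrt m\,x_i}{\ell_j}\Big),\qquad
\Phi_j:=|G_j|-\lambda\ell_j,\qquad\Phi:=\max_{1\le j\le J}\Phi_j .
\]
Note that $\Phi\ge\Phi_J\ge-\omega$.

Fix $x$ and $j$. If $G_j(x)\ge0$, move each coordinate in $I_j$ to a nearest maximum point of its summand. Otherwise move it to a nearest minimum point. Call the resulting point $x'$. Then $|x'-x|\le2\ell_j$, the function $|G_j|$ is affine on $[x,x']$, and $|G_j(x')|=\ell_j$. The vector $w_j=w_j(x):=(x'-x)/(2\ell_j)$ is supported on $I_j$ and has norm at most $1$. For $0\le t\le2\ell_j$,
\begin{equation}\label{eq:growth}
\Phi_j(x+tw_j)=\Big(1-\frac t{2\ell_j}\Big)\Phi_j(x)+\frac{(1-\lambda)t}2\ge\min\{\Phi_j(x),0\}+\frac t4 .
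\end{equation}
It follows that for every $t\in(0,2]$ there is an index $j$ with
\begin{equation}\label{eq:allscales}
\Phi_j(x+tw_j)\ge\min\{\Phi(x),0\}+t/8 .
\end{equation}
Indeed, if $t\le\ell_J$, take $j$ with $\Phi_j(x)=\Phi(x)$. Otherwise take $j$ with $\ell_{j+1}\le t\le\ell_j$, and use $\Phi_j(x)\ge-\lambda\ell_j\ge-t/8$.

\smallskip\noindent\textbf{Step II} (The domains).
For $z\in[2\delta,3\delta]$ let $b_z(x):=(\omega-\kappa'|x_1-z|)^+$. Introduce one more label $z=*$, with $b_*:=0$. Set
\[
K_z:=\{x:x_1\ge\delta,\ \Phi(x)+b_z(x)\ge0\},\qquad D^z:=B(0,\tfrac12)\setminus K_z .
\]
Each $D^z$ is open and contains $B(0,\delta)$. For $z\ne*$, the set $K_z$ contains the hyperplane $\{x_1=z\}$, and
\begin{equation}\label{eq:slab}
K_*\subset K_z\subset K_*\cup\{|x_1-z|\le\omega/\kappa'\}.
\end{equation}
Using \eqref{eq:growth} with $j=J$ and $t=4\omega$, we also see that
\begin{equation}\label{eq:dense}
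\dist(x,K_*)\le(\delta-x_1)^++4\omega\qquad\text{for all }x\in\R^d .
\end{equation}

We verify \eqref{eq:cone} for $D^z$ with constant $\kappa'$. At points of the outer sphere, take the outer normal. At a boundary point $y\in K_z$, take
\[
v=v_1e_1+24\kappa'\sum_{j=1}^Jw_j(y)\quad\text{in case (i)},\qquad v=v_1e_1+24\kappa'w_j(y)\quad\text{in case (ii)} .
\]
The second term has norm at most $\frac12$, and $v_1\ge\sqrt3/2$ is chosen so that $|v|=1$. In case (i) the vector $v$ does not depend on $t$. In case (ii) the index $j$ is the one given by \eqref{eq:allscales} at time $24\kappa't$ if $t\le2$, and is arbitrary otherwise.

Let $t\le2$. Since $\Phi_j$ depends only on the coordinates in $I_j$, \eqref{eq:allscales} gives $\Phi(y+tv)\ge\min\{\Phi(y),0\}+3\kappa't$ in both cases. Every $y'\in B(y+tv,\kappa't)$ therefore satisfies $y_1'\ge\delta$ and
\[
\Phi(y')+b_z(y')\ge\big(\min\{\Phi(y),0\}+2\kappa't\big)+\big(b_z(y)-2\kappa't\big)\ge0 .
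\]
So this ball lies in $K_z$. For $t>2$, the ball misses $B(0,\frac12)$. Hence every $D^z$ belongs to the required class.

\smallskip\noindent\textbf{Step III} (Brownian motion misses $K_*$).
Suppose that the coordinates $Z_2,\dots,Z_d$ of a random vector $Z$ are independent and symmetric. Since $\chi$ is odd, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\PP\big(\Phi(Z)\ge-\omega/2\big)\le\sum_{j=1}^J\PP\big(|G_j(Z)|\ge\lambda\ell_j/2\big)\le\zeta .
\end{equation}
Divide $[0,1]$ into $k=\lceil d^3\omega^{-4}\rceil$ equal intervals. By Doob's inequality and $\E|B_t|^4\le2d^2t^2$, the probability that $B$ moves by $\omega/2$ from its initial value within some interval is at most $32d^2/(k\omega^4)\le32/d$. Applying \eqref{eq:hoef} at the left endpoints, we see that $B$ hits $K_*$ during $[0,1]$ with probability at most $k\zeta+32/d$. This tends to $0$ by \eqref{eq:limits}. Moreover, $B$ stays in $B(0,\frac12)$ up to time $1$ with probability at most $1/(4d)$. For large $d$, the solution on $D^*$ thus satisfies
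\[
u^*(0)=\E|B_{\tau^0}|^2\ge0.22 .
\]
On $D^z$ with $z\ne*$, the motion stops at the latest when its first coordinate reaches $z$. With $t=1/(16d)$, the reflection principle gives $\PP(\tau^0>t)\le z/\sqrt t\le\frac14$. The mean exit time from $B(0,\frac12)$ is at most $1/(4d)$ from any point. Hence
\[
u^z(0)=d\,\E\tau^0\le d\Big(\frac1{16d}+\frac14\cdot\frac1{4d}\Big)=\frac18 .
\]
The two values differ by more than $2/25$.

\smallskip\noindent\textbf{Step IV} (The hyperplane is hard to find).
By \eqref{eq:limits} we may assume that $2\omega/\kappa'\le\delta$. Suppose that $|x_1-z|\ge2\omega/\kappa'$. Then the distance from $x$ to the slab in \eqref{eq:slab} is at least $(\delta-x_1)^++4\omega$; when $x_1<\delta$, this uses $z\ge2\delta$. By \eqref{eq:dense}, the distance functions of $D^z$ and $D^*$ agree at $x$.

Choose $z$ uniformly in $[2\delta,3\delta]$, and run an algorithm with $n$ queries on $D^*$ and on $D^z$ with the same random seed. The two runs coincide unless $z$ is within $2\omega/\kappa'$ of the first coordinate of a point queried on $D^*$. This has probability at most $4n\omega/(\kappa'\delta)$. If the algorithm solves the class, Step III shows that the two outputs differ with probability at least $\frac13$. Hence
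\[
n\ge\frac{\kappa'\delta}{12\omega}.
\]
For large $d$, the right side is at least $d^{J/4-3/5}/144\ge d^{J/8}$ in case (i), and at least $c2^J/\sqrt d$ in case (ii). This proves both query bounds.

\smallskip\noindent\textbf{Step V} (The Hardy constant).
The cube $[\delta,3\delta]\times[-\delta,\delta]^{d-1}$ lies in $B(0,\frac12)$. Let $\psi\geq0$ be its first Dirichlet eigenfunction, normalized in $L^2$ and extended by zero. Put
\[
\varphi:=\psi\cdot\min\{1,(-2\Phi/\omega)^+\}.
\]
This Lipschitz function vanishes outside $D^*$, so it belongs to $H^1_0(D^*)$. Inequality \eqref{eq:hoef} applies to the law $\psi^2dx$. For large $d$ it gives $\int\varphi^2\ge\frac12$ and
\[
\int|\nabla\varphi|^2\le2\int|\nabla\psi|^2+8\omega^{-2}\zeta\le Cd^2 .
\]
By \eqref{eq:dense}, $r\le4\omega$ on the cube. So $\mathcal H\ge c(d\omega)^{-2}$ for $D^*$, which proves the last assertion.
\end{proof}

\subsection{Proofs for Section~\ref{s:NN}}\label{pf:NN}

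\begin{proof}[Proof of Theorem~\ref{thm:NN}]
The construction is that of \cite{BCLPZ}. The network $\tr:=(\phi_r-\eps/3)^+$ satisfies $r-2\eps/3\le\tr\le r$ on $\overline D$. It is therefore a $(\frac13,\eps)$-distance, and $|\tr|_1\le|\phi_r|_1$. Take the product network $\Pi$ with accuracy $\gamma/(3M)$. Define $\mathbb U$ by \eqref{eq:est}, with $g$ replaced by $\phi_g$ and each product $\tr^2f$ replaced by $\Pi(\Pi(\tr,\tr),\phi_f)$. The chain itself is unchanged.

Apply Theorem~\ref{thm:MC} to the data $(f,g)$ and to the data $(1,0)$. With probability at least $1-2\eta$, for all $x\in D_\delta$,
\[
|u(x)-u_M^N(x)|\le\gamma,\qquad\frac1{Nd}\sum_{i=1}^N\sum_{k=0}^{M-1}\tr(X_k^{x,i})^2\le\E\tau^x+\gamma\le1,
\]
where $X^{x,i}$ is the chain of the $i$th sample. On this event, replacing $g$, replacing $f$ and replacing the products each add at most $\gamma$ to the error. This proves the error bound.

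For fixed samples, one step of the computation is the map
\[
(x,s)\mapsto\Big(x+\tr(x)U_k,\ s+\tfrac1d\Pi\big(\Pi(\tr(x),\tr(x)),\phi_f(x+\tr(x)Y)\big)\Big).
\]
It uses one copy of $\phi_r$, one of $\phi_f$, two of $\Pi$, and a bounded number of affine maps with $O(d)$ nonzero coefficients. In addition, $O(d)$ numbers are carried through the layers by the identity $z=z^+-(-z)^+$. A network with a zero weight matrix is constant, so we may assume that all depths are $O(\mathsf S)$. One step therefore has size $O(d\mathsf S)$.

Concatenating networks through the same identity multiplies the sum of their sizes by at most $4$. Hence $M$ steps followed by $\phi_g$ have size $O(dM\mathsf S)$. The $N$ networks so obtained have equal depth and are averaged in the last layer. This gives $\size(\mathbb U)\le CdMN\mathsf S$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi. Deterministic simulation in LOGSPACE. \emph{Proc. 19th ACM Symposium on Theory of Computing} (1987), 132--140.

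\bibitem{An} A. Ancona. On strong barriers and an inequality of Hardy for domains in $\R^n$. \emph{J. London Math. Soc.} 34 (1986), 274--290.

\bibitem{BCLPZ} L. Beznea, I. C\^impean, O. Lupa\c scu-Stamate, I. Popescu and A. Zarnescu. From Monte Carlo to neural networks approximations of boundary value problems. arXiv:2209.01432.

\bibitem{BB} I. Binder and M. Braverman. The rate of convergence of the walk on spheres algorithm. \emph{Geom. Funct. Anal.} 22 (2012), 558--587.

\bibitem{CZ} K. L. Chung and Z. Zhao. \emph{From Brownian Motion to Schr\"odinger's Equation}. Springer, 1995.

\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{DP} U. Das and Y. Pinchover. A lower bound for the weighted-Hardy constant for domains satisfying a uniform exterior cone condition. arXiv:2307.01372.

\bibitem{Da} E. B. Davies. \emph{Spectral Theory and Differential Operators}. Cambridge University Press, 1995.

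\bibitem{DCT} A. Dembo, T. M. Cover and J. A. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory} 37 (1991), 1501--1518.

\bibitem{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68 (2022), 7423--7426.

\bibitem{EPGB} D. Elbr\"achter, D. Perekrestenko, P. Grohs and H. B\"olcskei. Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory} 67 (2021), 2581--2623.

\bibitem{El} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176 (2020), 737--755.

\bibitem{Fo} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. \emph{Lecture Notes in Control and Inform. Sci.} 69, Springer, 1985, 156--163.

\bibitem{GH} P. Grohs and L. Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. \emph{IMA J. Numer. Anal.} 42 (2022), 2055--2082.

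\bibitem{HP} U. G. Haussmann and E. Pardoux. Time reversal of diffusions. \emph{Ann. Probab.} 14 (1986), 1188--1205.

\bibitem{HS} M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. \emph{Ann. of Math.} 175 (2012), 1001--1059.

\bibitem{KK} K. Kleinberg and T. Kruse. Walk-on-Spheres Monte Carlo and deep neural network approximations of elliptic PDEs with drift and killing. arXiv:2608.09494.

\bibitem{Leh} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013), 885--899.

\bibitem{Le} J. L. Lewis. Uniformly fat sets. \emph{Trans. Amer. Math. Soc.} 308 (1988), 177--196.

\bibitem{Mi} D. Mikulincer. Stability of Talagrand's Gaussian transport-entropy inequality via the F\"ollmer process. arXiv:1906.05904.

\bibitem{Mo} M. Motoo. Some evaluations for continuous Monte Carlo method by using Brownian hitting process. \emph{Ann. Inst. Statist. Math.} 11 (1959), 49--54.

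\bibitem{Mu} M. E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. \emph{Ann. Math. Statist.} 27 (1956), 569--589.

\bibitem{Wa} A. Wannebo. Hardy inequalities. \emph{Proc. Amer. Math. Soc.} 109 (1990), 85--95.

\bibitem{Ya} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017), 103--114.

\end{thebibliography}
\end{document}
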